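# Sharp Lyapunov Spectrum Bounds for ADPTNet: When Prescribed Timescales Survive Non-Linear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

ADPTNet, introduced by Stan and Rhodes, is a non-linear recurrent network whose timescales are meant to be set by parameters $\lambda_1\ge\dots\ge\lambda_n>0$. For coupling strength $\beta$ and orthogonal key and value projections, its authors showed that every exponentiated Lyapunov exponent lies in $[\lambda_n-8\beta\lambda_1,\ \lambda_1+8\beta\lambda_1]$, and asked whether this can be tightened. This work proves that the optimal interval is $[\lambda_n-2\beta\delta,\ \lambda_1+2\beta\delta]$, where $\delta=\lambda_1-\lambda_n$, and then determines when individual exponents are prescribed. The critical gap between neighbouring eigenvalues is $4\beta R\,(1+O(\beta))$, where $R$ is the distance from their midpoint to the far end of the spectrum. Above it, the exponents stay separated for every input and sequence length. Below it, suitable projections and inputs make them coincide. Between supercritical gaps, the spectrum lies within a width-independent distance of a permutohedron, and a nearly matching converse holds. Consequently, the worst-case error of a single exponentiated exponent is $(2n+O(1))\beta\delta$ as $\beta\to0$, and equally spaced spectra undergo sharp transitions at $n\beta=1/4$ and $n\beta=1/2$.

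**Keywords:** State Space Models · Lyapunov Exponents · Dynamical Systems · Invariant Cones · Majorisation

## 1 Introduction

The memory of a linear State Space Model (SSM) can be read off its eigenvalues, so a whole range of timescales can be chosen before training [2, 3]. In a non-linear network, the same role is played by the Lyapunov exponents $\alpha_1\ge\dots\ge\alpha_n$. These depend on long products of non-commuting Jacobians, and hence on the input.

Stan and Rhodes [1] proposed ADPTNet to restore parametric control. It conjugates a fixed diagonal matrix $\Lambda$ by a state-dependent rotation of angle at most $\beta$. For orthogonal projections, their Lemma 1 places the singular values of each Jacobian within $8\beta\lambda_1$ of the $\lambda_i$. Their Lemma 2 deduces an interval containing the entire Lyapunov spectrum.

One interval cannot say whether each timescale survives. Their Lemma 3 addresses this, giving $\alpha_i\approx\ln\lambda_i$ with error at most $8\beta\lambda_1/\lambda_i$ for fixed $\Lambda$ and small $\beta$. Its proof treats gaps larger than $8\beta\lambda_1$ as a harmless assumption, and averages the logarithms of the sorted singular values of single Jacobians. Such averages are not Lyapunov exponents in general. For example, alternating $\mathrm{diag}(2,\frac12)$ with $\mathrm{diag}(\frac12,2)$ gives averages $\pm\ln2$, while both exponents vanish.

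**Contributions** This study treats the true exponents. Let $\delta=\lambda_1-\lambda_n$ and $R(r)=\max_j|\lambda_j-r|$. For orthogonal projections, the results are as follows, with full hypotheses in Section 5.

1. **The optimal range.** The margin $8\beta\lambda_1$ is replaced by $2\beta\delta$, which is attained for every $\Lambda$ and $\beta$ (Theorem 1).
2. **The critical gap.** A gap with midpoint $r$ always separates its two exponents if it exceeds $4\beta(1+8\beta)R(r)$. The exponents can coincide if it is below $4\beta R(r)$. An eigenvalue flanked by supercritical gaps satisfies $|e^{\alpha_i}-\lambda_i|\le2\beta(1+12\beta)R(\lambda_i)$, and the error $2\beta R(\lambda_i)$ occurs (Theorems 2 and 3).
3. **The spectrum without a gap assumption.** Within a block of close eigenvalues, the exponents are a convex combination of rearrangements of the $\ln\lambda_j$, up to a width-independent error. Conversely, a single network realises all such combinations on slightly smaller blocks (Theorems 2 and 3).
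4. **The effect of width.** The worst-case error grows linearly in $n$ (Corollary 2). For equally spaced eigenvalues and large $n$, every timescale survives when $n\beta<1/4$, and all can be made equal when $n\beta>1/2$ (Corollary 3).

## 2 Background

### 2.1 ADPTNet Recurrence

Norms are Euclidean or spectral, $e_j$ are the coordinate vectors, and $p\wedge q=pq^T-qp^T$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$ and $\delta>0$, and let $\beta>0$. The recurrence of [1] is

$$x_{t+1}=f(x_t)+Bu_{t+1},\qquad f(x)=M(x)x,\qquad M=Q\Lambda Q^T,$$

where

$$k=\frac{Kx}{\|Kx\|},\quad v=\frac{Vx}{\|Vx\|},\quad S=k\wedge v,\quad Q=\left(I-\tfrac\beta2S\right)^{-1}\left(I+\tfrac\beta2S\right)\ \text{ or }\ Q=e^{\beta S}.$$

Every result below holds for both choices of $Q$. Fix $\kappa\ge1$, and call a network *admissible* if $K$ and $V$ are invertible with condition numbers at most $\kappa$. Orthogonal projections correspond to $\kappa=1$. Throughout,

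$$\rho=2\kappa\beta,\qquad\theta=\rho(1+4\rho),\qquad g_i=\lambda_i-\lambda_{i+1},\qquad r_i=\tfrac12(\lambda_i+\lambda_{i+1}).$$

The function $R$ is 1-Lipschitz, and $\delta/2\le R\le\delta$ on $[\lambda_n,\lambda_1]$.

Gap $i$ is called *wide* if $g_i>2\theta R(r_i)$. Cutting $\{1,\dots,n\}$ at the wide gaps divides it into *blocks*.

### 2.2 Lyapunov Exponents

Trajectories are assumed to avoid the origin, where $k$ and $v$ are undefined. Write $J(x)=Df(x)$, $J_t=J(x_{t-1})$, $G_T=J_T\cdots J_1$ and $G_0=I$. With singular values $\sigma_i$ in decreasing order, the finite-time exponents are

$$\alpha_i^{(T)}=\frac1T\ln\sigma_i(G_T).$$

Their limits $\alpha_i$, when they exist, form the Lyapunov spectrum.

The guarantees below hold for every $B$. The constructions take $B=I$, so that any sequence of non-zero states is a trajectory, with $u_{t+1}=x_{t+1}-f(x_t)$.

### 2.3 Singular Values and Permutohedra

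Besides the min–max principle, two classical inequalities are used [4]. Weyl's inequality states that $|\sigma_i(A)-\sigma_i(C)|\le\|A-C\|$. Horn's inequality states that

$$\prod_{j\le i}\sigma_j(AC)\le\prod_{j\le i}\sigma_j(A)\sigma_j(C).$$

For invertible matrices, applying it to the inverses gives the reverse inequality for products over $j\ge i$.

The *permutohedron* $\mathrm{Perm}(y)$ is the convex hull of all rearrangements of the vector $y$.

## 3 Related Work

### 3.1 Timescale Control in Recurrent Networks

Unitary recurrent weights limit the growth of gradients [5], and Gradient Flossing steers exponents along sampled trajectories through a loss term [6]. The closest work is [1], which contains the only earlier ADPTNet bounds known to the author. For non-orthogonal projections, its margin is $4\beta\lambda_1$ times the sum of the two condition numbers. Lemma 1(a) below refines its argument, which applies Weyl's inequality to $J-M$.

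### 3.2 Invariant Cones and Gap Conditions

Separating exponents with indefinite quadratic forms is a method developed by Lewowicz [7] and Wojtkowski [8]. For an unstructured perturbation, the classical requirement is a gap of twice its norm, as in the sharp gap condition for inertial manifolds [9]. Even with the improved norm bound of Lemma 1, this asks for a gap of $3\rho\delta$. The true threshold for ADPTNet depends on the position of the gap and, to leading order, lies between $\rho\delta$ and $2\rho\delta$. Finding it requires the commutator structure of the Jacobian.

### 3.3 Mixing of Lyapunov Exponents

Amplifying small rotations until growth directions are exchanged is Millionshchikov's rotation method [10]. Bochi and Bonatti [11] showed that majorisation within the bundles of the finest dominated splitting describes the spectra obtainable by perturbing long periodic orbits. Both ideas underlie Theorem 3. In those works, each matrix may be perturbed freely. Here the weights are fixed and only the state can be chosen, so the required perturbations must be built from ADPTNet Jacobians.

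## 4 Methods

Sections 4.1–4.3 develop the guarantees. Sections 4.4 and 4.5 construct the networks and inputs that show them to be sharp.

### 4.1 Recurrent Jacobian

**Lemma 1.** *For an admissible network and $x\ne0$, let $J=J(x)$ and $E=J-\Lambda$.*

*(a) One has $|\sigma_i(J)-\lambda_i|\le\rho\delta$ for all $i$, and $\|E\|\le\frac32\rho\delta$.*

*(b) For real $r$, $N=\Lambda-rI$, and unit vectors $w,h$,*

$$|w^TEh|\le\rho\left[\left(1+\tfrac34\rho\right)R(r)+\tfrac32\|Nw\|+\tfrac12\|Nh\|\right].$$

*Proof.* Since $f$ is positively homogeneous of degree one, assume $\|x\|=1$. Let a prime denote differentiation in the unit direction $h$. Then $k'=(I-kk^T)Kh/\|Kx\|$ has norm at most $\kappa$, and so does $v'$. As $\|p\wedge q\|\le\|p\|\|q\|$, it follows that $\|S\|\le1$ and $\|S'\|\le2\kappa$.

For the Cayley map, $A=(I-\frac\beta2S)^{-1}$ has norm at most one, $Q-I=\beta AS$, and $Q'=\beta AS'A$. For the exponential,

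$$Q-I=\beta\int_0^1e^{s\beta S}S\,ds,\qquad Q'=\beta\int_0^1e^{s\beta S}S'e^{(1-s)\beta S}\,ds.$$

In both cases, $P=Q-I$ satisfies $\|P\|\le\beta\le\rho/2$, and the skew-symmetric matrix $W=Q'Q^T$ satisfies $\|W\|\le\rho$. The product rule gives

$$Jh=Mh+(WM-MW)x.\tag{1}$$

The commutator is unchanged if a scalar is subtracted from $M$. With $c=(\lambda_1+\lambda_n)/2$, one has $\|M-cI\|=\delta/2$, so $\|J-M\|\le\rho\delta$. Similarly, $\|M-\Lambda\|\le2\|P\|\,\|\Lambda-cI\|\le\rho\delta/2$. Since $\sigma_i(M)=\lambda_i$, part (a) follows.

For (b), subtract $r$ instead, to obtain

$$Eh=(PN+NP^T+PNP^T)h+WQNQ^Tx-QNQ^TWx.$$

Write $R=R(r)=\|N\|$. The inner products of $w$ with the three terms are at most, in modulus,

$$\beta\|Nh\|+\beta\|Nw\|+\beta^2R,\qquad\rho R,\qquad\rho\|NQ^Tw\|\le\rho(\|Nw\|+\beta R).$$

Add these and use $\beta\le\rho/2$. ∎

### 4.2 Separation by Quadratic Forms

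By Lemma 1(b), modes with eigenvalues near $r$ interact with strength at most about $\rho R(r)$. The next lemma shows that the remaining modes cost only a factor $1+4\rho$, however many there are.

**Lemma 2.** *Let $\rho\le1/20$ and $r>0$, and put $\nu_j=\lambda_j-r$. Suppose that $|\nu_j|\ge\theta R(r)$ for all $j$. Choose weights $\omega_j\in\{\frac12,1\}$, where $\omega_j=\frac12$ is allowed only if $|\nu_j|\ge\frac52\theta R(r)$. Then $q(h)=\sum_j\omega_j\,\mathrm{sgn}(\nu_j)h_j^2$ satisfies*

$$q(J(x)h)\ge r^2q(h)\qquad\text{for all }h\text{ and all }x\ne0.\tag{2}$$

*With unit weights, (2) also holds for arbitrary $\rho$ if $|\nu_j|\ge\frac32\rho\delta$ for all $j$.*

*Proof.* Let $p=Eh$. Expanding both sides verifies the identity

$$\mathrm{sgn}(\nu_j)\left[(\lambda_jh_j+p_j)^2-r^2h_j^2\right]=r\left(|\nu_j|h_j^2-\frac{p_j^2}{|\nu_j|}\right)+\frac{\lambda_j}{|\nu_j|}(\nu_jh_j+p_j)^2.$$

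As $\omega_j\le1$, it is enough to prove

$$\sum_j\frac{p_j^2}{|\nu_j|}\le\sum_j\omega_j|\nu_j|h_j^2.\tag{3}$$

In the last case of the lemma, (3) is immediate from $\|E\|\le\frac32\rho\delta$. In the main case, it follows by taking $w_j=p_j/|\nu_j|$ in

$$|w^TEh|^2\le\Big(\sum_j|\nu_j|w_j^2\Big)\Big(\sum_j\omega_j|\nu_j|h_j^2\Big).\tag{4}$$

It remains to prove (4), for which $w$ and $h$ may be taken to be unit vectors.

Write $R=R(r)$ and $d_j=|\nu_j|/R\in[\theta,1]$, and note that $\theta\le0.06$. Then

$$\theta+d_j^2\le(1+\theta)d_j,\qquad\theta+\tfrac14d_j^2\le\left(1+\tfrac14\theta\right)\omega_jd_j.\tag{5}$$

The first inequality is $(d_j-\theta)(1-d_j)\ge0$. When $\omega_j=1$, the second is $(d_j-\theta)(1-d_j/4)\ge0$. When $\omega_j=\frac12$, it holds because $d/2-d^2/4$ increases on $[0,1]$ and is at least $\theta$ at $d=\frac52\theta$.

Put $X=\|Nw\|/R$ and $Y=\|Nh\|/R$. Cauchy–Schwarz and (5) give

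$$\left(1+\tfrac32X\right)^2\le\left(\tfrac1\theta+\tfrac94\right)(\theta+X^2)\le\frac{(1+\frac94\theta)(1+\theta)}{\theta}\sum_jd_jw_j^2,$$

$$\left(1+\tfrac12Y\right)^2\le\left(\tfrac1\theta+1\right)\left(\theta+\tfrac14Y^2\right)\le\frac{(1+\theta)(1+\frac14\theta)}{\theta}\sum_j\omega_jd_jh_j^2.$$

Lemma 1(b) implies $|w^TEh|\le\rho R(1+\frac34\theta)(1+\frac32X)(1+\frac12Y)$. Using $1+y\le e^y$, the left side of (4) is therefore at most $(\rho e^{3\theta}/\theta)^2$ times the right side. Finally, with $y=4\rho\le1/5$,

$$3\theta=\tfrac34y(1+y)\le y-\tfrac12y^2\le\ln(1+y)=\ln(\theta/\rho).$$

This proves (4). ∎

**Corollary 1.** *Let $\lambda_i>r>\lambda_{i+1}$, and let $r$ satisfy either hypothesis of Lemma 2. If $z$ is supported on the first $i$ coordinates, then $\|G_Tz\|\ge r^T\|z\|$. If $G_Tz$ is supported on the last $n-i$, then $\|G_Tz\|\le r^T\|z\|$. Hence*

$$\alpha_i^{(T)}\ge\ln r\ge\alpha_{i+1}^{(T)}\qquad\text{for every }T\ge1.$$

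*Proof.* With unit weights, $|q(h)|\le\|h\|^2$ and $q(G_Tz)\ge r^{2T}q(z)$. In the first case $q(z)=\|z\|^2$, and in the second $q(G_Tz)=-\|G_Tz\|^2$. The two subspaces have dimensions $i$ and at least $n-i$, so the min–max principle applies. ∎

### 4.3 Block-Wise Reduction

The half weights in Lemma 2 allow a block to be isolated at a cost independent of $n$.

**Lemma 3.** *Let $\rho\le1/20$. Let $\{a,\dots,b\}$ be a block of size $d$ with $4\rho\delta<\lambda_b$, and put $\Lambda^0=\mathrm{diag}(\lambda_a,\dots,\lambda_b)$. For every trajectory and every $T$, there are $d\times d$ matrices $\hat J_1,\dots,\hat J_T$ with $\|\hat J_t-\Lambda^0\|\le4\rho\delta$ such that*

$$\left|\ln\sigma_{a+j-1}(G_T)-\ln\sigma_j(\hat J_T\cdots\hat J_1)\right|\le2,\qquad1\le j\le d.$$

*Proof.* Split vectors as $h=(h^+,h^0,h^-)$, according to whether the index lies before, within or after the block. Define

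$$q_-(h)=\tfrac12\|h^+\|^2+\|h^0\|^2-\|h^-\|^2,\qquad q_+(h)=\|h^+\|^2-\|h^0\|^2-\tfrac12\|h^-\|^2.$$

If $b<n$, Lemma 2 applies to $q_-$ at $r=r_b$. To check the half weights when $a>1$, let $\Delta=\lambda_{a-1}-r_b$. Both boundary gaps are wide, so

$$\Delta\ge g_{a-1}+\tfrac12g_b\ge2\theta R(r_{a-1})+\theta R(r_b)\ge3\theta R(r_b)-2\theta\Delta.$$

As $\theta\le0.06$, this gives $\Delta\ge\frac52\theta R(r_b)$. Symmetrically, if $a>1$, Lemma 2 applies to $q_+$ at $r=r_{a-1}$.

*The reduced matrices.* The subspace $Z=\{z:z^-=0,\ (G_Tz)^+=0\}$ has dimension at least $d$. For $z\in Z$ and $0\le t\le T$, let $h_t=G_tz$. Applying (2) forwards from time $0$ gives $q_-(h_t)\ge0$. Applying it backwards from time $T$ gives $q_+(h_t)\le0$. These inequalities are trivial when $b=n$ and $a=1$, respectively. Subtracting them yields

$$\|h_t\|^2\le5\|h_t^0\|^2.\tag{6}$$

Moreover, $G_t$ is injective on $Z$, by Corollary 1 if $b<n$ and by Lemma 1(a) if $b=n$. Hence $\Pi_t:z\mapsto h_t^0$ is an isomorphism from $Z$ to $\mathbb R^d$. Set $\hat J_t=\Pi_t\Pi_{t-1}^{-1}$. Since

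$$h_t^0=\Lambda^0h_{t-1}^0+\big((J_t-\Lambda)h_{t-1}\big)^0,$$

inequality (6) gives $\|\hat J_t-\Lambda^0\|\le\sqrt5\cdot\frac32\rho\delta\le4\rho\delta$.

Let $s_1\ge\dots\ge s_d>0$ be the singular values of $G_T$ restricted to $Z$. By (6) at times $0$ and $T$, the numbers $s_j$ and $\sigma_j(\hat J_T\cdots\hat J_1)$ agree within a factor $\sqrt5$.

*Comparison with $G_T$.* Suppose that at least half the squared norm of $y$ lies on coordinates where $z$ vanishes. Then $|y^Tz|\le\|y\|\|z\|/\sqrt2$, and so

$$\|y\|+\|z\|\le2\sqrt2\,\|y+z\|.\tag{7}$$

Suppose $b<n$. Let $z$ range over a $(d-j+1)$-dimensional subspace of $Z$ on which $\|G_Tz\|\le s_j\|z\|$. Let $y$ range over the vectors for which $G_Ty$ is supported after the block. Corollary 1 gives $s_j\ge r_b^T$ and $\|G_Ty\|\le r_b^T\|y\|$. By (2) with unit weights, $\|y^-\|^2\ge\frac12\|y\|^2$. Thus (7) applies, and

$$\|G_T(y+z)\|\le2\sqrt2\,s_j\|y+z\|.$$

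By (7) the sum of the two subspaces is direct, so its dimension is at least $(n-b)+(d-j+1)=n-(a+j-1)+1$. Hence $\sigma_{a+j-1}(G_T)\le2\sqrt2\,s_j$. If $b=n$, the same conclusion follows with $y=0$.

Now suppose $a>1$. Let $z$ range over a $j$-dimensional subspace of $Z$ on which $\|G_Tz\|\ge s_j\|z\|$, and let $y$ be supported before the block. Corollary 1 gives $s_j\le r_{a-1}^T$ and $\|G_Ty\|\ge r_{a-1}^T\|y\|$. By (2) with unit weights, (7) applies to $G_Ty$ and $G_Tz$. Therefore

$$s_j(\|y\|+\|z\|)\le2\sqrt2\,\|G_T(y+z)\|.$$

This sum is direct of dimension $a+j-1$, so $\sigma_{a+j-1}(G_T)\ge s_j/(2\sqrt2)$. If $a=1$, take $y=0$.

The combined factor is $2\sqrt{10}<e^2$. ∎

### 4.4 Diagonal Key and Value Projections

All the extremal networks in this study have diagonal projections, with entries $K_j$ and $V_j$. For such a network, define

$$\gamma_{jm}=\beta\,\frac{K_jV_m-V_jK_m}{|K_mV_m|},\qquad\mu_j^{(m)}=\lambda_j+\gamma_{jm}(\lambda_m-\lambda_j).$$

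**Lemma 4.** *One has $J(e_m)=\mathrm{diag}(\mu_1^{(m)},\dots,\mu_n^{(m)})$. For $j\ne m$, all off-diagonal entries of $J(e_m+\xi e_j)$ vanish, except possibly*

$$J_{mj}=2(\lambda_m-\lambda_j)\gamma_{jm}(1-\gamma_{jm})\,\xi+O(\xi^3),\qquad J_{jm}=O(\xi^3).$$

*Proof.* The map $f$ commutes with every coordinate sign change. Hence $J(x)$ commutes with those that fix $x$, which gives the pattern of zeros.

Let $x=e_m+\xi e_j$ and $\gamma=\gamma_{jm}$. Then $\beta S=(\gamma\xi+O(\xi^3))\,e_j\wedge e_m$. So $Q$ rotates the $(j,m)$ plane, with $Qe_j=\cos\phi\,e_j-\sin\phi\,e_m$ and $\phi=\gamma\xi+O(\xi^3)$. Consequently,

$$f(x)=\lambda_mx+(\lambda_j-\lambda_m)(\xi\cos\phi-\sin\phi)(\cos\phi\,e_j-\sin\phi\,e_m).$$

Its components are analytic in $\xi$, with

$$f_j=\mu_j^{(m)}\xi+O(\xi^3),\qquad f_m=\lambda_m+(\lambda_m-\lambda_j)\gamma(1-\gamma)\xi^2+O(\xi^4).$$

Differentiating in $\xi$ gives $J_{jj}$ and $J_{mj}$. Euler's identity $J(x)x=f(x)$ then gives $J_{jm}=f_j-\xi J_{jj}=O(\xi^3)$, and $J_{mm}=\lambda_m$ at $\xi=0$. ∎

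### 4.5 Input-Driven Permutations

In this section, the eigenvalues are distinct, $\rho<1$, and $\rho\delta<\lambda_n$. Choose a non-empty proper subset $\mathcal C\subset\{1,\dots,n\}$ and a sign $\varepsilon=\pm1$. Call $\mathcal C$ and its complement the two *classes*, and set

$$K_j=V_j=(-1)^j\kappa\quad(j\notin\mathcal C),\qquad-K_j=V_j=\varepsilon(-1)^j\quad(j\in\mathcal C).$$

This network is admissible, all $\mu_j^{(m)}$ are positive, and

$$\gamma_{jm}=\begin{cases}0,&j,m\text{ in the same class},\\ \varepsilon(-1)^{j+m}\rho,&j\notin\mathcal C,\ m\in\mathcal C,\\ -\varepsilon(-1)^{j+m}\rho/\kappa^2,&j\in\mathcal C,\ m\notin\mathcal C.\end{cases}\tag{8}$$

A pair $\{i,j\}$ is said to *cross* if $\mu_i^{(m)}-\mu_j^{(m)}$ is positive for some $m$ and negative for another. If $i,i+1\notin\mathcal C$, then

$$\mu_i^{(m)}-\mu_{i+1}^{(m)}=\begin{cases}g_i,&m\notin\mathcal C,\\ g_i+2\varepsilon(-1)^{i+m}\rho(\lambda_m-r_i),&m\in\mathcal C.\end{cases}\tag{9}$$

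A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix.

**Lemma 5.** *If $\{i,j\}$ crosses, then some finite product of Jacobians $J(x)$ is a monomial matrix whose permutation is the transposition $(i\ j)$.*

*Proof.* Call $A$ *reachable with multiplier $D$* if $D$ is a positive diagonal matrix and $DA$ is a finite product of Jacobians. Multiplying two such products gives a composition rule:

> If $A$ is reachable with multiplier $D$, and $DA'D^{-1}$ is reachable with multiplier $D'$, then $A'A$ is reachable with multiplier $D'D$.

Write $U_{ij}(z)=I+ze_ie_j^T$, so that $DU_{ij}(z)D^{-1}=U_{ij}(zD_{ii}/D_{jj})$.

*Small shears between classes.* Let $l$ and $m$ lie in different classes, and consider

$$H(\xi,\xi')=J(e_l+\xi'e_m)\,J(e_m+\xi e_l).$$

Near $(0,0)$ its diagonal part $D$ is positive, and Lemma 4 gives

$$D^{-1}H=I+z_1e_me_l^T+z_2e_le_m^T.$$

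By (8), neither $\gamma_{lm}$ nor $\gamma_{ml}$ equals $0$ or $1$. By Lemma 4, the derivative of $(\xi,\xi')\mapsto(z_1,z_2)$ at the origin is therefore diagonal and invertible. The inverse function theorem shows that $U_{ml}(z)$ and $U_{lm}(z)$ are reachable for all small $z$. The multipliers and their inverses stay bounded as $z\to0$.

*Small shears within a class.* If $i$ and $j$ lie in the same class, take $m$ in the other one. Then

$$U_{im}(z)\,U_{mj}(z')\,U_{im}(-z)\,U_{mj}(-z')=U_{ij}(zz').$$

For small $z$ and $z'$, the composition rule applies three times, because bounded multipliers keep the conjugated parameters small. Thus $U_{ij}(z)$ and $U_{ji}(z)$ are reachable for all small $z$, whatever the classes of $i$ and $j$.

*Amplification.* Since the pair crosses, some $D=J(e_m)$ has $D_{ii}<D_{jj}$. The identity is reachable with multiplier $D^p$ for every $p\ge1$. For any real $z$, the shear $D^pU_{ij}(z)D^{-p}$ is small when $p$ is large, so $U_{ij}(z)$ is reachable. The opposite inequality, at another $m$, gives the same for $U_{ji}(z)$.

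Both families are invariant under diagonal conjugation, so all their products are reachable. One such product is $U_{ij}(1)U_{ji}(-1)U_{ij}(1)$, which is the transposition matrix up to the sign of one entry. ∎

**Lemma 6.** *Let $\mathcal H$ be the group generated by the transpositions of crossing pairs, and fix $m$. Let $y$ be a convex combination of the vectors $(\ln\mu^{(m)}_{\pi(j)})_{j=1}^n$, $\pi\in\mathcal H$. Then some trajectory, driven by an input with finitely many values, has the entries of $y$ as its Lyapunov spectrum.*

*Proof.* Let $p_\pi$ be the convex weights. By Lemma 5, for each $\pi\in\mathcal H$ there is a monomial product of Jacobians $P_\pi$ with $P_\pi e_j\in\mathbb Re_{\pi(j)}$. Feed the network rounds $\ell=1,2,\dots$, choosing the states in round $\ell$ so that their Jacobian product is

$$\prod_{\pi\in\mathcal H}P_{\pi^{-1}}\,J(e_m)^{\lfloor\ell p_\pi\rfloor}\,P_\pi.$$

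This round lasts $\ell+O(1)$ steps. Its product is diagonal, and the $j$-th entry has modulus $\exp(\ell y_j+O(1))$. After $L$ rounds, $T=L^2/2+O(L)$ and $G_T$ is diagonal with entries of modulus $\exp(Ty_j+O(L))$.

Only finitely many states occur, so the input takes finitely many values. The Jacobians at these states are invertible, so an incomplete round changes each $\ln\sigma_i$ by $O(L)$. Dividing by $T$ proves the claim. ∎

## 5 Results

### 5.1 Range of the Lyapunov Spectrum

**Theorem 1.** *For every $\beta>0$, admissible network, trajectory, $T$ and $i$,*

$$\lambda_n-\rho\delta\le e^{\alpha_i^{(T)}}\le\lambda_1+\rho\delta.$$

*The upper bound is attained by an admissible network with a constant input. So is the lower bound, whenever it is positive.*

*Proof.* The bounds follow by multiplying the one-step bounds of Lemma 1(a).

For sharpness, fix $j$ and choose $m$ with $|\lambda_m-\lambda_j|=R(\lambda_j)$. Let $K$ and $V$ equal the identity, except that $K_j=-V_j=\pm\kappa$. The constant input $(1-\lambda_m)e_m$ makes $e_m$ a fixed point. By Lemma 4, the Jacobian there is $\Lambda$ with its $j$-th entry replaced by

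$$\lambda_j\pm\rho R(\lambda_j),\tag{10}$$

and either sign is available. Take $j=1$ and $j=n$. ∎

In particular, a negative largest exponent is guaranteed for all admissible networks and inputs exactly when $\lambda_1+\rho\delta<1$.

### 5.2 Individual Exponents

**Theorem 2.** *Let $\rho\le1/20$. The following hold for every admissible network, trajectory and $T\ge1$.*

*(a) If gap $i$ is wide, then $e^{\alpha_i^{(T)}}-e^{\alpha_{i+1}^{(T)}}$ is at least a positive constant depending only on $\Lambda$ and $\rho$.*

*(b) If every gap adjacent to $\lambda_i$ is wide, then*

$$\left|e^{\alpha_i^{(T)}}-\lambda_i\right|\le\rho(1+6\rho)R(\lambda_i).$$

*Each of the values $\lambda_i\pm\rho R(\lambda_i)$, if positive, equals $e^{\alpha_i}$ for some admissible network and input.*

*(c) Let $\{a,\dots,b\}$ be any block with $4\rho\delta<\lambda_b$. For $a\le i\le b$,*

$$\sum_{j=a}^i\alpha_j^{(T)}\le\sum_{j=a}^i\left[\ln(\lambda_j+4\rho\delta)+\frac2T\right],\qquad\sum_{j=i}^b\alpha_j^{(T)}\ge\sum_{j=i}^b\left[\ln(\lambda_j-4\rho\delta)-\frac2T\right].\tag{11}$$

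*Consequently, the maximum-norm distance from $(\alpha_a^{(T)},\dots,\alpha_b^{(T)})$ to $\mathrm{Perm}(\ln\lambda_a,\dots,\ln\lambda_b)$ is at most*

$$\eta=-\ln\left(1-\frac{4\rho\delta}{\lambda_b}\right)+\frac2T.$$

*Proof.* (a) By continuity, there are $r'\in(r_i,\lambda_i)$ and $r''\in(\lambda_{i+1},r_i)$ with $\lambda_i-r'=\theta R(r')$ and $r''-\lambda_{i+1}=\theta R(r'')$. Corollary 1 gives

$$e^{\alpha_i^{(T)}}\ge r'>r''\ge e^{\alpha_{i+1}^{(T)}}.$$

(b) As $R$ is 1-Lipschitz and $\rho\le1/20$,

$$\lambda_i-r'\le\frac{\theta}{1-\theta}R(\lambda_i)\le\rho(1+6\rho)R(\lambda_i).$$

The same estimate for $r''$, in gap $i-1$, gives the upper bound. Theorem 1 supplies the missing side when $i=1$ or $i=n$. For attainment, use (10). A wide gap exceeds $\rho\delta$, so the modified entry keeps its rank.

(c) In Lemma 3, Weyl's inequality gives $|\sigma_j(\hat J_t)-\lambda_{a+j-1}|\le4\rho\delta$. Horn's inequality and its reverse then give (11).

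Let $y$ be the vector of exponents in the block, and $\ell=(\ln\lambda_a,\dots,\ln\lambda_b)$. For any vector $c$, let $c^\downarrow$ be its decreasing rearrangement. The positive part of $c^\downarrow$ is a non-negative combination of indicators of initial segments. Its negative part is such a combination for final segments. Hence (11) implies

$$c\cdot y\le c^\downarrow\cdot y\le c^\downarrow\cdot\ell+\eta\|c\|_1.$$

The right side is the support function of the convex set $\mathrm{Perm}(\ell)+[-\eta,\eta]^{b-a+1}$, which therefore contains $y$. ∎

The last case of Lemma 2 gives a coarser statement for all $\rho$. If every gap is at least $3\rho\delta$, apply Corollary 1 at the levels $\lambda_i-\frac32\rho\delta$ and $\lambda_{i+1}+\frac32\rho\delta$. Together with Theorem 1, this yields $|e^{\alpha_i^{(T)}}-\lambda_i|\le\frac32\rho\delta$. For $\kappa=1$, the gap assumption of [1] implies this hypothesis. Under that assumption, the true exponents thus satisfy $|e^{\alpha_i}-\lambda_i|\le3\beta\delta$ for every $\beta$.

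### 5.3 Mixing Below the Critical Gap

**Theorem 3.** *Let the eigenvalues be distinct, $\rho<1$, and $\rho\delta<\lambda_n$.*

*(a) If $n\ge3$ and $g_i<2\rho R(r_i)$, then some admissible network and input give*

$$\alpha_i=\alpha_{i+1}=\tfrac12\ln(\lambda_i\lambda_{i+1}).$$

*(b) Let $n\ge5$ and $R'(r)=\max(\lambda_2-r,\ r-\lambda_{n-1})$. Cut $\{3,\dots,n-2\}$ into runs at the gaps with $g_i\ge2\rho R'(r_i)$. There is a single admissible network with the following property. Choose any point of $\mathrm{Perm}((\ln\lambda_j)_{j\in\mathcal I})$ for each run $\mathcal I$. Then some input produces a Lyapunov spectrum consisting of the coordinates of these points and four numbers $\ln\mu_j$, $j\in\{1,2,n-1,n\}$, with $|\mu_j-\lambda_j|\le\rho\delta$.*

*Proof.* (a) As $n\ge3$, there is $m\in\{1,n\}\setminus\{i,i+1\}$ with $|\lambda_m-r_i|=R(r_i)$. Take $\mathcal C=\{m\}$. By (9), the pair $\{i,i+1\}$ crosses for one choice of $\varepsilon$.

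Let $l$ be the member of the pair nearer to $m$. Then $\mu_j^{(l)}=\lambda_j$ for $j\ne m$. Also $|\mu_m^{(l)}-\lambda_m|<|\lambda_l-\lambda_m|$, so the $m$-th value stays on its own side of the pair. Apply Lemma 6 at $e_l$, with equal weights on the identity and the transposition.

(b) Take $\mathcal C=\{1,2,n-1,n\}$ and $\varepsilon=1$. Each end of the spectrum supplies indices $m\in\mathcal C$ of both parities. By (9), an adjacent pair in $\{3,\dots,n-2\}$ therefore crosses whenever $g_i<2\rho R'(r_i)$. So $\mathcal H$ contains the product of the symmetric groups of the runs. Apply Lemma 6 at $e_3$, where $\mu_j^{(3)}=\lambda_j$ for all $j\notin\mathcal C$. ∎

Theorems 2(a) and 3(a) locate the critical gap between $2\rho R(r_i)$ and $2\rho(1+4\rho)R(r_i)$, for every width $n\ge3$.

### 5.4 Effect of Hidden State Size

**Corollary 2.** *Fix $n\ge4$, $\kappa$, and $\lambda_1>\lambda_n>0$. Let $\mathcal E(\beta)$ be the supremum of $|e^{\alpha_i}-\lambda_i|$ over all $i$, intermediate eigenvalues, admissible networks, and trajectories that have a Lyapunov spectrum. As $\beta\to0$,*

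$$(n-3-o(1))\,\rho\delta\le\mathcal E(\beta)\le(n+3+o(1))\,\rho\delta.$$

*Proof.* Let $i$ lie in the block $\{a,\dots,b\}$, whose gaps are at most $2\theta\delta$. The exponent $\alpha_i$ is at most the mean of $\alpha_a,\dots,\alpha_i$. By (11) and the inequality of arithmetic and geometric means,

$$e^{\alpha_i}\le\lambda_i+(i-a)\theta\delta+4\rho\delta.$$

Likewise, $e^{\alpha_i}$ is at least the geometric mean of $\lambda_j-4\rho\delta$ over $i\le j\le b$. These numbers differ by $O(\beta)$, so their geometric and arithmetic means differ by $O(\beta^2)$. Hence

$$e^{\alpha_i}\ge\lambda_i-(b-i)\theta\delta-4\rho\delta-O(\beta^2).$$

This proves the upper bound on $\mathcal E$.

For the lower bound, fix $s\in(0,1)$. Take $\lambda_j=\lambda_1-2(j-1)s\rho\delta$ for $j\le n-2$, and $\lambda_{n-1}=\lambda_n+\rho\delta$. Let $\mathcal C=\{n-1,n\}$. For small $\beta$, (9) shows that all adjacent pairs in $\{1,\dots,n-2\}$ cross. Lemma 6 at $e_1$ replaces these $n-2$ logarithms by their mean, and the other two exponents stay near $\ln\lambda_n$. Thus $e^{\alpha_1}\le\lambda_1-(n-3)s\rho\delta$. Let $s\to1$. ∎

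For example, take $\kappa=1$, $n=8$, $\lambda_1=0.9$, $\lambda_8=0.1$ and $s=0.99$. For every sufficiently small $\beta$, this construction gives $\ln\lambda_1-\alpha_1\ge8.8\beta$, outside the window $8\beta$ of [1, Lemma 3]. For the true exponents, that estimate is therefore not uniform in $\Lambda$. By Corollary 2, no width-independent constant can make it so.

**Corollary 3.** *Let $\kappa=1$, fix $\lambda_1>\lambda_n>0$, and space the other eigenvalues equally between them. Let $\beta=c/n$ for a fixed $c>0$, $c\ne1/2$. As $n\to\infty$, the infimum of $\alpha_1$ over admissible networks and trajectories with a Lyapunov spectrum tends to*

$$\int_0^1\ln\big(\lambda_1-s(c)\,\delta y\big)\,dy,\qquad s(c)=\begin{cases}0,&c\le\frac14,\\ 1-\frac1{4c},&\frac14<c<\frac12,\\ 1,&c>\frac12.\end{cases}$$

*If $c<1/4$, then $|\alpha_i^{(T)}-\ln\lambda_i|=O(1/n)$, uniformly in $i$, $T$, the network and the input. If $c>1/2$ and $n$ is large, some network and input give $\alpha_1=\dots=\alpha_n$.*

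*Proof.* Uniformly in $i$,

$$\frac{2\theta R(r_i)}{g_i}=4c\max\left(\frac in,\ 1-\frac in\right)+O(1/n).$$

So the first block has $(s(c)+o(1))n$ indices. The exponent $\alpha_1$ is at least the mean exponent of this block. The second inequality in (11) therefore bounds the infimum below by the integral, up to $o(1)$.

If $c<1/4$, all gaps are eventually wide, and Theorem 2(b) gives the uniform estimate. For $c\le1/4$, the limiting value $\ln\lambda_1$ is attained by $K=V=I$.

If $1/4<c<1/2$, take $\mathcal C=\{n-1,n\}$. By (9), all adjacent pairs in an initial segment of length $(s(c)+o(1))n$ cross. Averaging over this segment by Lemma 6 at $e_1$ gives the matching upper bound.

If $c>1/2$, take $\mathcal C=\{1,2,n-1,n\}$ and note that $\rho\delta/g_i\to2c>1$. Since $2R'\ge\lambda_2-\lambda_{n-1}$, the pairs $\{i,i+1\}$ with $3\le i\le n-3$ cross for large $n$, as in Theorem 3(b). For $i=1,2,n-2,n-1$, let $m$ range over $\{n-3,n-2\}$, $\{n-1,n\}$, $\{1,2\}$ and $\{3,4\}$, respectively. By (8), the two values of $\mu_i^{(m)}-\mu_{i+1}^{(m)}-g_i$ have opposite signs and modulus at least $(1-o(1))\rho\delta>g_i$. These four pairs therefore cross as well.

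Thus $\mathcal H$ is the full symmetric group. Lemma 6 makes every exponent equal to $\frac1n\sum_j\ln\mu_j^{(3)}$, which tends to the integral. ∎

### 5.5 Copy Memory Initialisation

The Copy Memory configuration of [1] has $n=128$, $\beta=0.0125$, and step sizes from $10^{-3}$ to $10^{-1}$. With logarithmic spacing, its initial eigenvalues are $\lambda_j=e^{-t_j}$, where $t_j=0.0005\cdot100^{(j-1)/127}$. Take $\kappa=1$.

**Range** The margin $8\beta\lambda_1$ is about $0.1$, twice the whole spread $\delta\approx0.048$. Theorem 1 reduces it to about $0.0012$.

**Mixing** Here $R'\ge0.023$ and $1-\lambda_2\le0.0006$, so $1-r_i\le1.03R'(r_i)$. Since $100^{1/127}<1.037$ and $te^{-t}\le1-e^{-t}$,

$$g_i\le0.037\,t_ie^{-t_i}\le0.037(1-r_i)<0.05\,R'(r_i)=2\rho R'(r_i).$$

Theorem 3(b) thus applies with a single run. The 124 interior timescales $1/t_j$ are prescribed to range from about 22 to 1860 steps. Suitable orthogonal projections and inputs make all of them equal, at about 96 steps.

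## 6 Discussion

**Motivation Revisited** The question raised in [1] was whether its bounds are loose, or whether the closer agreement seen in its experiments is particular to the setting. The range was loose by a factor $4\lambda_1/\delta$, which is large when all memories are long. However, when gaps are subcritical, the architecture alone does not force each exponent to follow its eigenvalue. Any such agreement must also depend on the weights or the data.

**Non-Linearity and Timescale Resolution Trade-Off** To leading order, keeping two exponents apart costs a gap of $2\rho R(r_i)$, which lies between $\rho\delta$ and $2\rho\delta$. For small $\rho$, the number of timescales that can be kept distinct against all weights and inputs is therefore of order $1/(\kappa\beta)$. Widening the spread does not increase this number, because the critical gap grows in proportion.

## 7 Future Work

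**Limitations** The results concern real positive eigenvalues and invertible projections. Theorem 2 requires $\kappa\beta\le1/40$, which for orthogonal projections includes the values $0.00125$ and $0.0125$ used in [1], but not its larger state-tracking values. The inner and outer descriptions in Theorems 3(b) and 2(c) differ by the factor $1+4\rho$, the replacement of $R$ by $R'$, four boundary coordinates, and the error $\eta$.

**Typical Inputs** The mixing constructions use designed inputs and full control of the state. They establish the limits of a worst-case guarantee, and make no claim about trained networks on natural data. Whether random inputs protect timescales across smaller gaps remains open.

**Complex Eigenvalues** Oscillatory initialisations give several modes the same modulus. The commutator form (1) still holds for real rotation blocks, but the corresponding sharp threshold is not determined here.
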